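\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\OP}{O_{\mathbf{P}}}
\newcommand{\oP}{o_{\mathbf{P}}}
\newcommand{\B}{{\rm B}}
\newcommand{\C}{{\rm C}}
\newcommand{\Hb}{{\rm H}}
\newcommand{\I}{{\rm I}}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pout}{p_{\rm out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Clustering from Sparse Pairwise Measurements:\\ a Short Proof by Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of two clusters from a linear number of random pairwise measurements. Saade, Lelarge, Krzakala and Zdeborov\'a claimed that a weighted non-backtracking operator solves this problem down to the information-theoretic threshold. The existing proof, due to Stephan and Massouli\'e, combines a high trace method with a branching process analysis. We give a short, self-contained proof that needs neither. It bounds the Taylor coefficients of a characteristic polynomial, and yields the outlying eigenvalue, the radius of the bulk and the limiting correlation of the eigenvector with the clusters. Below the threshold, the original bound needs a correction, which we show to be unavoidable.
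\end{abstract}

\section{Introduction}

\subsection{Problem and model}

In clustering from pairwise measurements, one tries to split $n$ items into groups after comparing only a few pairs of them. We study the model of \cite{SLKZ} with two symmetric clusters. Each item $i\in[n]$ has an independent uniform label $\sigma_i\in\{\pm1\}$. The compared pairs are the edges of an independent Erd\H{o}s-R\'enyi graph $G=([n],E)\in\mathcal{G}(n,\alpha/n)$. Given $G$ and $\sigma$, the edges carry independent measurements $s_{ij}$, with density $\pin$ if $\sigma_i=\sigma_j$ and $\pout$ otherwise. The rate $\alpha>0$ and the densities $\pin\neq\pout$ are fixed, and $n\to\infty$. The reference measure ${\rm d}s$ is arbitrary, so discrete and continuous measurements are both allowed.

An estimate $\hat\sigma\in\{\pm1\}^n$ achieves \emph{partial recovery} if its \emph{overlap} $|\sum_i\sigma_i\hat\sigma_i|/n$ stays bounded away from zero. The relevant threshold $\alpha_c\geq1$ is given by
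\begin{equation}
\label{transition}
\frac1{\alpha_c}=\frac12\int {\rm d}s\,\frac{(\pin(s)-\pout(s))^2}{\pin(s)+\pout(s)}\,.
\end{equation}
The model is a labeled stochastic block model \cite{HLM}, and partial recovery is impossible for $\alpha<\alpha_c$ \cite{LMX}. The main statement of \cite{SLKZ}, its Claim~1, describes the spectrum of a weighted non-backtracking operator $\B$ on both sides of $\alpha_c$. It implies that a spectral method succeeds for every $\alpha>\alpha_c$.

\subsection{Motivation and related work}

The non-backtracking operator was proposed for sparse clustering in \cite{redemption}, and analyzed in the unweighted case by Bordenave, Lelarge and Massouli\'e \cite{BLM}. Their method was adapted to the censored block model in \cite{censored}, and \cite{SLKZ} sketches an adaptation to general weights. Stephan and Massouli\'e \cite{SM} gave a complete proof for a much larger class of weighted graphs, with quantitative errors. The conclusions below are therefore essentially known, and our contribution is the proof.

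The arguments of \cite{BLM,SM} work with a power of $\B$ of order $\log n$. They couple neighborhoods with Galton-Watson trees, build approximate eigenvectors on these trees, and transfer them to the graph by concentration. They then bound the rest of the matrix by a tangle-free decomposition and a high trace method, and conclude with a Bauer-Fike theorem. We know of no simpler proof of the sharp result, and recent work on the Bethe Hessian still uses \cite{BLM} as an input \cite{DM}.

We follow instead the approach of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} to matrices with i.i.d.\ entries: show that $\det(\I-zM)$ is tight on a disk, then exclude zeros using traces of fixed powers. Coste \cite{Coste} applied it to sparse directed graphs, and pointed to eigenvectors and to non-backtracking operators as obstacles. The closest work is that of Mohanty and Rajaraman \cite{MR}. They expand the second moment of a non-backtracking determinant over graphs without leaves, and bound the spectral radius up to a constant factor, with constant probability. Our Lemma~\ref{lem:low} refines their computation.

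We also borrow the weighted Ihara-Bass formula \cite{WF}, the standard bound on regularized determinants \cite{Simon}, and the usual treatment of a rank one perturbation through a resolvent \cite{BGN}.

\subsection{Outline and main results}

In Sec.~\ref{sec:operators}, we recall the two operators of \cite{SLKZ} and the identity relating them. In Sec.~\ref{sec:spectral}, we state and prove Theorem~\ref{the:main}. It contains part (ii) of the claim of \cite{SLKZ}, and part (i) for all the parameters for which that part is true.

The proof rests on three observations. First, the second moment of the $k$-th coefficient of the centered determinant has the sharp exponential rate as long as $k/n$ is small. Second, the other coefficients need no combinatorics: a crude bound $e^{o(n)}$ on a slightly larger disk makes them negligible. Third, the same two estimates apply to a rank one modification of the determinant. This controls the inverse of the Bethe Hessian, and hence the eigenvector. Apart from one count of graphs by their degrees, we only take moments of fixed order.

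\section{Operators}
\label{sec:operators}

\subsection{The non-backtracking operator}

Consider a graph on $[n]$ with real symmetric weights $a_{ij}$, set to zero outside its edges. For an oriented edge $e=(e_1\to e_2)$, let $e^{-1}$ be its reverse. Define
\[
S_{ei}=\ind(e_1=i),\quad T_{ei}=\ind(e_2=i),\quad J_{ee'}=\ind(e'=e^{-1}),
\]
and $D_a=\diag(a_e)$. With $*$ denoting transposition, let
\begin{equation}
\label{defB}
N=ST^*-J,\qquad \B_a=ND_a,\qquad \C_a=T^*D_a\,.
\end{equation}
Thus $N_{ee'}=1$ if $e$ follows $e'$ without backtracking, and $N_{ee'}=0$ otherwise. The operators $\B$ and $\C$ of \cite{SLKZ} correspond to the graph $G$ with the weights $w_{ij}=w(s_{ij})$, where
\[
w(s)=\frac{\pin(s)-\pout(s)}{\pin(s)+\pout(s)}\,.
\]

\subsection{The Bethe Hessian}

For complex $z$ with $|z|\max|a_{ij}|<1$, define the $n\times n$ matrix
\[
\Hb_a(z)_{ij}=\ind(i=j)\Big(1+\sum_{l}\frac{z^2a_{il}^2}{1-z^2a_{il}^2}\Big)-\frac{za_{ij}}{1-z^2a_{ij}^2}\,.
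\]
This is the matrix written $\Hb(1/z)$ in \cite{SLKZ}. The following lemma is the weighted Ihara-Bass formula.

\begin{lemma}
\label{lem:IB}
We have
\begin{equation}
\label{IB}
\det(\I-z\B_a)=\det\Hb_a(z)\prod_{i<j}(1-z^2a_{ij}^2)\,.
\end{equation}
When this quantity is not zero,
\begin{equation}
\label{inverse}
\Hb_a(z)^{-1}=\I+z\C_a(\I-z\B_a)^{-1}S\,.
\end{equation}
If $z\B_av=v\neq0$, then $\C_av\neq0$ and $\Hb_a(z)\C_av=0$.
\end{lemma}

\begin{IEEEproof}
The matrix $\Pi=\I+zJD_a$ has one $2\times2$ block per edge. Its determinant is the product in (\ref{IB}), and its inverse is $(\I-zJD_a)(\I-z^2D_a^2)^{-1}$. Using $T^*J=S^*$, we get
\[
\I-z\B_a=\Pi-zS\C_a\,,\qquad \Hb_a(z)=\I-z\C_a\Pi^{-1}S\,.
\]
Now (\ref{IB}) and (\ref{inverse}) are the identities of Sylvester and Woodbury. Finally, $z\B_av=v$ reads $v=z\Pi^{-1}S\C_av$, which gives the last assertion.
\end{IEEEproof}

\section{Properties of the non-backtracking operator}
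\label{sec:spectral}

Let $\mu=\alpha/\alpha_c$, and let $L\leq1$ be the essential supremum of $|w|$ under $\pin+\pout$. We write $\oP(1)$ for a quantity tending to zero in probability, and $\OP(1)$ for one bounded in probability. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{theorem}
\label{the:main}
Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\B$, listed with multiplicity and by decreasing modulus.
\begin{itemize}
\item[(i)] If $\alpha\leq\alpha_c$, then $|\lambda_1|\leq\max(\sqrt\mu,L)+\oP(1)$.
\item[(ii)] If $\alpha>\alpha_c$, then $\lambda_1=\mu+\oP(1)$ and $|\lambda_2|\leq\sqrt\mu+\oP(1)$. With high probability $\lambda_1$ is real and simple, and its eigenvector $v$ satisfies
\begin{equation}
\label{correlation}
\frac{|\langle\C v,\sigma\rangle|}{\|\C v\|\,\|\sigma\|}=\sqrt{1-\frac{\alpha_c}{\alpha}}+\oP(1)\,.
\end{equation}
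\end{itemize}
\end{theorem}

Part (i) is stated in \cite{SLKZ} with the bound $\sqrt\mu$ alone, while $L$ does appear in \cite{SM}. The two versions agree if $L\leq\sqrt\mu$. If $L>\sqrt\mu$, the original version is false. Indeed, fix $L'\in(\sqrt\mu,L)$. The number of components of $G$ that are $4$-cycles is asymptotically Poisson with mean $\alpha^4e^{-4\alpha}/8$. The set $\{|w|\geq L'\}$ has positive mass under $\pin$ or $\pout$, and the labels along a $4$-cycle may be constant or alternating. So, with probability bounded away from zero, some such component has all four weights at least $L'$ in modulus. Their product is the fourth power of an eigenvalue of $\B$, and then $|\lambda_1|\geq L'$.

Partial recovery follows from (\ref{correlation}) by a standard randomized rounding.

\begin{corollary}
Let $\alpha>\alpha_c$ and $\rho=\sqrt{1-\alpha_c/\alpha}$. Scale $\xi=\C v\in\mathbb{R}^n$ so that $\|\xi\|^2=n$. Draw independent signs $\hat\sigma_i$ with means $[2\rho\xi_i]$, where $[t]$ is the point of $[-1,1]$ nearest to $t$. Then the overlap is at least $1-\alpha_c/\alpha-\oP(1)$.
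\end{corollary}

\begin{IEEEproof}
Since $|t-[t]|\leq t^2/4$, we have
\[
\Big|\sum_i\sigma_i[2\rho\xi_i]\Big|\geq2\rho|\langle\xi,\sigma\rangle|-\rho^2n=(\rho^2+\oP(1))n\,.
\]
The rounding adds fluctuations of variance at most $n$.
\end{IEEEproof}

\subsection{Centering the weights}

As in \cite{SLKZ}, we first absorb the labels into the weights. We then center them. For \emph{all} pairs $i\neq j$, let
\[
x_{ij}=\sigma_i\sigma_jw(s_{ij})\ind((ij)\in E)\,,\qquad y_{ij}=x_{ij}-\mu/n\,.
\]
The definitions give $\int w\,(\pin+\pout)=0$ and
\[
\int w\,(\pin-\pout)=\int w^2(\pin+\pout)=\frac2{\alpha_c}\,.
\]
Hence $\EE[x_{ij}|\sigma]=\mu/n$ and $\EE x_{ij}^2=\mu/n$. Set $\theta_0=\max(\sqrt\mu,L)$ and fix any $\theta>\theta_0$. For large $n$, we have $|y_e|\leq\theta$, and therefore
\begin{equation}
\label{moments}
\EE|y_e|\leq2\alpha/n\,,\qquad\EE|y_e|^\nu\leq\theta^\nu/n\quad(\nu\geq2)\,.
\end{equation}

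Given $\sigma$, the $y_e$ are independent and centered, with a law depending only on $\sigma_{e_1}\sigma_{e_2}$. These signs are uniform, and independent along any forest. Conditioning on one of them at most doubles the mean of a non-negative variable. For a graph $U$ with integer exponents $\nu_e\geq1$ on its edges, we deduce the following rules.
\begin{itemize}
\item[(a)] If some $\nu_e=1$, then $\EE\prod y_e^{\nu_e}=0$.
\item[(b)] On a forest, the $y_e$ are independent. If deleting $g$ edges from $U$ leaves a forest, then $\EE\prod|y_e|^{\nu_e}\leq2^g\prod\EE|y_e|^{\nu_e}$.
\item[(c)] For a fixed graph with $p$ vertices, $m$ edges and fixed exponents, the sum of $\EE\prod|y_e|^{\nu_e}$ over its copies in $[n]$ is $O(n^{p-m})$. For a connected graph, this is $O(n)$, and $O(1)$ unless the graph is a tree.
\end{itemize}
We also use that the maximal degree $\Delta$ of $G$ is at most $\log n$ with high probability, since $\mathbf{P}(\Delta\geq t)\leq n(e\alpha/t)^t$.

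Let $\phi=(1,\dots,1)^*/\sqrt n$. The theorem will follow from this statement about the centered weights.

\begin{proposition}
\label{prop:inverse}
Let $r<1/\theta_0$. With high probability, $\Gamma(z)=\Hb_y(z)^{-1}$ exists for all $|z|\leq r$. Uniformly on this disk,
\[
\|\Gamma\|=\OP(\sqrt n),\quad\|\Gamma\phi\|=\OP(1),\quad\phi^*\Gamma\phi=1+\oP(1).
\]
\end{proposition}

Until the end of its proof, the matrices (\ref{defB}) are those of the complete graph. For $i,j\in[n]$, let
\[
N^{ij}_{ee'}=N_{ee'}-\ind(e_1=j,\ e'_2=i)\,,
\]
and define the polynomials
\[
f(z)=\det(\I-zND_y),\quad f^{ij}(z)=\det(\I-zN^{ij}D_y).
\]
Let $Q(z)$ be the $n\times n$ matrix with entries $f^{ij}(z)-f(z)$. The matrix $(N-N^{ij})D_y$ is the product of column $j$ of $S$ and row $i$ of $\C_y$. The rank one determinant formula and (\ref{inverse}) thus give
\begin{equation}
\label{ratio}
\Gamma(z)=\I+Q(z)/f(z)
\end{equation}
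whenever $|z|<1/\theta$ and $f(z)\neq0$. We write $f=\sum_kf_kz^k$ and $Q=\sum_kQ_kz^k$, so that $f_0=1$ and $Q_0=0$.

\subsection{Coefficients of low order}

\begin{lemma}
\label{lem:low}
There is a constant $K$ such that, for large $n$ and all $k\geq1$,
\[
\EE f_k^2\leq\beta_k\,,\qquad\sum_{i,j,i',j'}\big|\EE\,Q_k(i,j)Q_k(i',j')\big|\leq n\beta_k\,,
\]
where $\beta_k=(k+1)^K\theta^{2k}\exp(Kk\sqrt{k/n})$.
\end{lemma}

\begin{IEEEproof}
For a set $F$ of oriented edges, let $N_F$ be the principal submatrix on $F$, and $y^F=\prod_{e\in F}y_e$. Then
\begin{align*}
f_k&=(-1)^k\sum_{|F|=k}y^F\det N_F\,,\\
Q_k(i,j)&=(-1)^k\sum_{|F|=k}y^F(\det N^{ij}_F-\det N_F)\,.
\end{align*}
We treat $Q_k$ first. Consider a non-zero term of the second moment, indexed by $(i,j,F)$ and $(i',j',F')$, and call $i,j,i',j'$ the four \emph{marks}. Let $U$ be the graph formed by the unoriented edges of $F\cup F'$. It has $p$ vertices, $m$ edges and degrees $d_v\geq1$. By (a), each edge of $U$ occurs at least twice in $y^Fy^{F'}$, so $m\leq k$. The marks are vertices of $U$, since otherwise two minors cancel.

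\emph{Shape of a term.} One of $N_F$ and $N^{ij}_F$ has no zero row or column. This has two consequences, which hold likewise for $(i',j',F')$:
\begin{itemize}
\item if $F$ contains $v\to u$ and $v\neq j$, then it contains some $u'\to v$ with $u'\neq u$;
\item if $F$ contains $u\to v$ and $v\neq i$, then it contains some $v\to u'$ with $u'\neq u$.
\end{itemize}
At a leaf $v$ of $U$, each occurrence of the incident edge therefore requires its own mark at $v$. So each leaf carries at least two marks, and the number $b$ of leaves is at most $2$. Let
\[
h=\sum_{v:\,d_v\geq2}(d_v-2)\,.
\]
Then $2(m-p)=h-b$, and in particular $p\leq k+1$.

Call a vertex \emph{special} if it is marked or has degree at least $3$. The sum $t$ of the degrees of the special vertices satisfies $t\leq3h+8$. Cutting $U$ at these vertices splits it into $t/2$ chains and some number $g$ of cycles, which are components of $U$. By the two rules above, $F$ and $F'$ are unions of oriented chains and cycles. Given $U$ and the marks, there are thus at most $16^{t/2+g}$ pairs $(F,F')$.

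\emph{Size of a term.} Deleting one edge from each chain and each cycle leaves a forest. By (b) and (\ref{moments}),
\[
|\EE\,y^Fy^{F'}|\leq2^{t/2+g}\theta^{2k}n^{-m}\,.
\]
To bound the minors, group the rows $e$ by their origin $v=e_1$. If $v$ is not special, these rows have $\ell^1$ norm at most $1$. If $v$ is special, subtract one row of its group from the others. The rows of a group differ only through $J$, so the new rows have norm at most $2$. The remaining row has norm at most $d_v$, or $d_j+d_i$ if $v=j$. A determinant is at most the product of these norms, so each minor is at most $8^t$ in modulus.

There are at most $(k+1)^4$ choices for the marks. The sum to be bounded is therefore at most
\begin{equation}
\label{sumU}
(k+1)^4\theta^{2k}\sum_UK_0^{1+h+g}\,n^{-m}\,,
\end{equation}
where $K_0\geq1$ is an absolute constant, and $g$ may now count all the components of $U$ that are cycles. Here $U$ ranges over graphs with no isolated vertex, $m\leq k$ and $b\leq2$. The same argument without marks bounds $\EE f_k^2$ by (\ref{sumU}) with $b=0$.

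\emph{Counting the graphs.} There are at most $n^l/(2l)$ cycles of length $l$, and removing a cycle component changes neither $h$ nor $b$. We may thus drop $g$ from (\ref{sumU}), allowing $U$ to be empty, at the cost of a factor
\[
\prod_{3\leq l\leq k}(1+K_0n^{-l})^{n^l/(2l)}\leq(k+1)^{K_0}\,.
\]
Now fix $p,b,h$, which determine $m$. Choose the vertices and the leaves in at most $p^bn^p/p!$ ways. By pairing half-edges, the number of graphs with given degrees is at most
\[
\frac{(2m-1)!!}{\prod_vd_v!}\leq\frac{2^m\,m!}{2^{p-b}\prod_{v:\,d_v\geq2}(d_v-2)!}\,.
\]
The multinomial theorem bounds the sum of $\prod1/(d_v-2)!$ over the degree sequences by $p^h/h!$. Also, $m!/p!\leq k^{h/2}$, because $m\leq k$ and $m-p\leq h/2$. The number of graphs, multiplied by $n^{-m}$, is thus at most
\[
n^{\frac{b-h}2}\,2^{\frac{b+h}2}\,\frac{p^{b+h}k^{h/2}}{h!}\leq2(k+1)^2n^{b/2}\,\frac{(3k\sqrt{k/n})^h}{h!}\,.
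\]
Multiply by $K_0^{1+h}$ and sum over $h$, $p\leq k+1$ and $b$. The factor $n^{b/2}$ is at most $n$ for $Q_k$, and equals $1$ for $f_k$.
\end{IEEEproof}

\subsection{A crude bound on the determinants}

Let $M=D_y^{1/2}ND_y^{1/2}$ and $M^{ij}=D_y^{1/2}N^{ij}D_y^{1/2}$, for any choice of complex square roots. Then $f=\det(\I-zM)$ and $f^{ij}=\det(\I-zM^{ij})$.

\begin{lemma}
\label{lem:fixed}
For fixed $k,\ell\geq1$,
\begin{align}
\EE|\tr M^k|&\leq4k\theta^k+o(1)\,,\label{trace}\\
\EE\|M^\ell\|_F^2&\leq4\alpha^2\theta^{2\ell-2}n+O(1)\,.\label{frob}
\end{align}
\end{lemma}

\begin{IEEEproof}
The trace is a sum over closed walks of length $k$ that never backtrack, even at their starting point. The support of such a walk is connected and has no leaf. Supports other than cycles have more edges than vertices, and contribute $O(1/n)$ by (c). Any other walk winds $k/l$ times around a cycle of length $l$, and there are at most $n^l$ such walks. By (b), each $l<k$ contributes at most $2\theta^k$. For $l=k$, two walks are orthogonal unless they lie on the same cycle, so their sum has second moment at most $n^k\cdot2k\cdot2(\theta^2/n)^k$. This gives (\ref{trace}).

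Next, $\|M^\ell\|_F^2$ is bounded by a sum over pairs of non-backtracking walks with $\ell+1$ edges that share their first and last oriented edges $e,e'$. The summand is $|y_ey_{e'}|$ times the absolute weights of the interior edges of both walks. The union of the walks is connected. If it is a tree, they are the same path, and these terms contribute at most $n^{\ell+2}(2\alpha/n)^2(\theta^2/n)^{\ell-1}$. The others contribute $O(1)$ by (c).
\end{IEEEproof}

\begin{lemma}
\label{lem:crude}
Let $R<1/\theta$ and $\varepsilon>0$. With high probability, $|f(z)|$ and all the $|f^{ij}(z)|$ are at most $e^{\varepsilon n}$ on $|z|\leq R$.
\end{lemma}

\begin{IEEEproof}
The Weierstrass factor $W_q(\zeta)=(1-\zeta)\exp(\sum_{k=1}^{q-1}\zeta^k/k)$ satisfies $|W_q(\zeta)|\leq\exp(q|\zeta|^q)$. This is immediate for $|\zeta|>1$. For $|\zeta|\leq1$, it follows from the classical bound $|1-W_q(\zeta)|\leq|\zeta|^q$ \cite[Lemma 15.8]{Rudin}. Take $q=2\ell$, and multiply over the eigenvalues $\lambda$ of a square matrix $X$, with $\zeta=z\lambda$. Schur's inequality $\sum|\lambda|^{2\ell}\leq\|X^\ell\|_F^2$ gives, for $|z|\leq R$,
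\[
\log|\det(\I-zX)|\leq\sum_{k=1}^{2\ell-1}\frac{R^k}k|\tr X^k|+2\ell R^{2\ell}\|X^\ell\|_F^2\,.
\]

Let $\Lambda=\max_i\sum_j|y_{ij}|\leq\Delta+\mu$. Both $D_y^{1/2}S$ and $T^*D_y^{1/2}$ have norm $\sqrt\Lambda$. Hence $\|M\|\leq2\Lambda$, and $M^{ij}-M$ has rank at most one and norm at most $\Lambda$. By telescoping, $(M^{ij})^k-M^k$ is a sum of $k$ matrices of rank at most one and norm at most $(3\Lambda)^k$. For fixed $k$, its trace and Frobenius norm are $\OP(\log^kn)$, uniformly in $i,j$.

For fixed $\ell$, it follows from (\ref{trace}) that $\log|f|$ and all the $\log|f^{ij}|$ are at most
\[
4\ell R^{2\ell}\|M^\ell\|_F^2+\oP(n)\,.
\]
By (\ref{frob}) and Markov's inequality, this exceeds $\varepsilon n$ with probability at most $32\alpha^2\ell(R\theta)^{2\ell}/(\varepsilon\theta^2)+o(1)$. Since $R\theta<1$ and $\ell$ is arbitrary, the lemma follows.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:inverse}}

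Choose $\theta>\theta_0$ and $r<r'<R<1/\theta$. We first show that
\begin{equation}
\label{tight}
\sum_kr'^k\Big(|f_k|+\frac{\|Q_k\|_F}{\sqrt n}+\|Q_k\phi\|+\sqrt n\,|\phi^*Q_k\phi|\Big)
\end{equation}
is $\OP(1)$. By Lemma~\ref{lem:low}, each of the four terms in parentheses has second moment at most $\beta_k$. Choose $\delta>0$ with $e^{K\sqrt\delta}(r'\theta)^2<1$. For $k\leq\delta n$, the sequence $r'^k\sqrt{\beta_k}$ decays geometrically, uniformly in $n$. So this part of (\ref{tight}) has bounded expectation.

For $k>\delta n$, apply Lemma~\ref{lem:crude} with $\varepsilon=\frac\delta2\log(R/r')$. By Cauchy's estimate, $|f_k|$ and all the $|Q_k(i,j)|$ are at most $2e^{\varepsilon n}R^{-k}$. This part of (\ref{tight}) is therefore $O(n^2e^{-\varepsilon n})$ with high probability.

In view of (\ref{IB}) and (\ref{ratio}), it remains to bound $|f|$ from below. For an integer $q$, let
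\[
\tau_q(z)=\sum_{k=1}^{q-1}\frac{z^k}k\tr M^k\,.
\]
Then $fe^{\tau_q}-1$ vanishes to order at least $q$ at the origin. By (\ref{trace}), the supremum of $|\tau_q|$ on $|z|\leq r'$ has expectation at most $4/(1-r'\theta)+o(1)$. Given $\eta>0$, there is thus a constant $K_1$, \emph{independent of $q$}, with the following property. For each $q$ and all large $n$, both $|f|$ and $|\tau_q|$ are at most $K_1$ on $|z|\leq r'$, with probability at least $1-\eta$. On this event, the Schwarz lemma gives
\[
|f(z)e^{\tau_q(z)}-1|\leq(1+K_1e^{K_1})(r/r')^q\qquad(|z|\leq r)\,.
\]
Choose $q$ so that the right-hand side is at most $1/2$. Then $|f|\geq e^{-K_1}/2$ on $|z|\leq r$. As $\eta$ is arbitrary, with high probability $f$ has no zero there, and $1/f=\OP(1)$ uniformly. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{the:main}}

Fix $r<1/\theta_0$. All estimates below are uniform on $|z|\leq r$. We have $\Hb_w=\diag(\sigma)\Hb_x\diag(\sigma)$. Define $\Xi(z)$ by
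\begin{equation}
\label{rankone}
\Hb_x(z)=\Hb_y(z)+\Xi(z)-z\mu\,\phi\phi^*\,.
\end{equation}
Recall that $x_{ij}-y_{ij}=\mu/n$, and that $x_{ij}=0$ outside $E$. The entries of $\Xi$ are therefore $O(1/n)$ on $E$, $O((1+\Delta)/n)$ on the diagonal, and $O(n^{-3})$ elsewhere. Summing along rows and columns gives $\|\Xi\|=\OP(\log n/n)$.

By Proposition~\ref{prop:inverse}, $\|\Gamma\Xi\|=\oP(1)$. So $\Hb_y+\Xi$ is invertible with high probability, and the vector
\[
u(z)=(\Hb_y+\Xi)^{-1}\phi=(\I+\Gamma\Xi)^{-1}\Gamma\phi
\]
satisfies $\|u-\Gamma\phi\|=\oP(1)$ and $\phi^*u=1+\oP(1)$.

\emph{Eigenvalues.} By (\ref{rankone}), $\det\Hb_w=\chi\det(\Hb_y+\Xi)$, where
\[
\chi(z)=1-z\mu\,\phi^*u(z)=1-\mu z+\oP(1)\,.
\]
By (\ref{IB}), the zeros of $\chi$ in the disk are the reciprocals of the eigenvalues of $\B$ of modulus at least $1/r$, with the same multiplicities.

If $\mu\leq1$, then $\mu\leq\theta_0$, so $\mu r<1$. With high probability $\chi$ has no zero in the disk. Letting $r\uparrow1/\theta_0$ proves (i).

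If $\mu>1$, then $\theta_0=\sqrt\mu$, and we take $1/\mu<r<1/\sqrt\mu$. By Rouch\'e's theorem, with high probability $\chi$ has exactly one zero $z_1$ in the disk, counted with multiplicity, and $z_1=1/\mu+\oP(1)$. It is real because $\B$ is real. Letting $r\uparrow1/\sqrt\mu$ proves the assertions of (ii) on $\lambda_1=1/z_1$ and $\lambda_2$.

\emph{Eigenvector.} By Lemma~\ref{lem:IB}, $\diag(\sigma)\C v$ is a non-zero vector in the kernel of $\Hb_x(z_1)$. By (\ref{rankone}), it is a multiple of $u(z_1)$. The left-hand side of (\ref{correlation}) thus equals $|\phi^*u(z_1)|/\|u(z_1)\|$, and it remains to show that
\begin{equation}
\label{norm}
\|\Gamma(z_1)\phi\|^2=\sum_{k\geq0}\mu^{-k}+\oP(1)=\frac1{1-1/\mu}+\oP(1)\,.
\end{equation}
Write $\Gamma(z)=\sum_kz^kA_k$. By (\ref{inverse}), $A_k(i,j)$ is the sum of the products of the weights $y$ along the non-backtracking walks of length $k$ from $j$ to $i$. Cauchy's estimate gives $\sup_kr^k\|A_k\phi\|=\OP(1)$, and $z_1/r$ tends to $1/(\mu r)<1$. So the tail of the series $\Gamma(z_1)\phi$ is uniformly small, and (\ref{norm}) follows once we know that, for fixed $k$ and $k'$,
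\begin{equation}
\label{lln}
\langle A_k\phi,A_{k'}\phi\rangle=\mu^k\ind(k=k')+\oP(1)\,.
\end{equation}

The left-hand side is $1/n$ times a sum over pairs of non-backtracking walks, of lengths $k$ and $k'$, ending at the same vertex. By (c), only pairs whose union is a tree contribute to the limit of its mean. The two walks are then paths, and by (a) they must coincide. Since $n\EE y_e^2\to\mu$, the mean tends to $\mu^k\ind(k=k')$.

For the variance, two terms with disjoint vertex sets are independent. Any other two terms have a connected union, with $m$ edges say, and covariance $O(n^{-m})$. As in (c), these covariances add up to $O(n)$. The variance is thus $O(1/n)$, which proves (\ref{lln}) and the theorem. \hfill$\blacksquare$

\section{Conclusion}

We have shown that the spectral transition at $\alpha_c$ follows from one count of graphs with at most two leaves, a few moments of fixed order, and elementary complex analysis. The argument applies to arbitrary measurement distributions and identifies the limiting correlation (\ref{correlation}). It does not give the quantitative bounds of \cite{SM}, and we have treated only two symmetric clusters. For more clusters, the perturbation (\ref{rankone}) has higher rank and the moment bounds depend on the labels in a less simple way. Adapting Lemma~\ref{lem:low} to that setting is a natural next step.

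\end{document}
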